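# Catapults and the Critical Forgetting Rate in Deep Test-Time Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training layers store their context in a small neural network, which takes one gradient step per token and decays through a forget gate. A linear memory of this kind is stable at any positive forgetting rate once its learning rate $\eta$ is small. To our knowledge, the amount of forgetting that a deep memory needs has not been determined. We find it up to constant factors. A memory of depth $L$ stays sub-critical on every bounded token stream if and only if its forgetting rate is at least of order $\eta^{1+1/q}$. Here $q=L-1$ for homogeneous activations and $q=2(3/2)^L-3$ for GELU and SiLU. Above this rate the state is bounded, even with momentum and input-dependent gates. Below it, a stream with normalized keys makes the state diverge doubly exponentially. The one exception is plain ReLU at depth three or more, where we prove only that the memory becomes super-critical. The proofs build on the weight-norm argument of Meltzer, Chen and Liu for the catapult phase.

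## 1 Introduction

A growing family of sequence models uses a learner as its hidden state. Each token supplies a key and a value, and the layer takes a gradient step so that its memory maps the key closer to the value. Linear memories give DeltaNet and its gated version [1, 2]. Multilayer memories give TTT-MLP, Titans and their successors [3, 4, 5].

A recurrent layer should not blow up on bounded inputs. For a linear memory this is easy to arrange, because the curvature of each token's loss depends only on the key. For a deep memory the curvature depends on the state. Past tokens can therefore raise it until the learning rate becomes *super-critical*, so that a write amplifies its own error.

Forgetting counteracts this growth, but it also limits how far back the layer can remember. We ask: **how little forgetting keeps a deep memory stable on every bounded stream?** The same question can be asked of online backpropagation with weight decay on arbitrary bounded data.

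Our starting point is the work of Meltzer, Chen and Liu [6] on full-batch training at large learning rates. They use homogeneity to obtain an exact update for the weight norm, bound the neural tangent kernel (NTK) by that norm, and close an induction. This argument never requires a fixed loss to decrease. It can therefore be used when an adversary replaces the loss at every step.

We apply it layer by layer and keep track of the failure of homogeneity. For GELU and SiLU that failure is a bounded function, yet it changes the answer, and its effect compounds with depth. Matching constructions show that the resulting exponents are exact.

**Notations:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or a list of matrices. A superscript $+$ denotes a value after one token. The constants $c,C>0$ may change from line to line and never depend on $\eta$ or $\alpha$. We write $A\asymp B$ for $cB\le A\le CB$.

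## 2 Related works

Deep memories were developed in [3, 4, 5], and Zhang et al. [7] stabilize them by renormalizing the weights. The closest work on our question is [8], which studies divergence and collapse of such memories. It gives a boundedness argument for a proxy, and notes that this argument does not cover the time-varying nonlinear transition. Our bounds apply to that transition itself, and come with converses.

For linear adaptive filters, parameter drift under bounded inputs is classical [9]. Hassibi, Sayed and Kailath [10] proved a worst-case energy bound for such filters, and a local version for backpropagation. Our homogeneous construction is a nonlinear form of parameter drift.

The catapult phase was identified in [11]. Large-step stability for a fixed factorization objective is studied in [12, 13].

Besides the argument of [6], we borrow three devices. The layerwise Euler identity appears in [14], and Euler's identity was used to control temporal-difference flows in [15]. Activations that are homogeneous up to a bounded error are treated in [16]. Absorbing momentum into a shifted iterate is standard [17].

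## 3 Critical points in the forgetting rate

### 3.1 Model definitions

**Memories.** The state is $\theta=(W_1,\dots,W_L)$ with $L\ge2$. On a key $k$ the memory computes
$$h_0=k,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_\theta(k)=z_L .$$
We consider two classes of activations.

- *Homogeneous:* $\sigma(z)=\max(z,az)$ with $0\le a\le1$ and any convention $\sigma'(0)\in[a,1]$. This covers ReLU, leaky ReLU and the identity.
- *Smooth:* $\sigma(z)=z\Phi(z)$, where $\Phi$ is the Gaussian distribution function (GELU) or the logistic function (SiLU).

**Writes.** A token $(k_t,v_t)$ has error $r_t=f_{\theta_t}(k_t)-v_t$. Let $g_t$ be the gradient of $\frac12|r_t|^2$ at $\theta_t$. We use the update of Titans [4]:
$$M_{t+1}=\mu_tM_t-\eta_tg_t,\qquad \theta_{t+1}=(1-\alpha_t)\theta_t+M_{t+1},\qquad M_0=0. \tag{1}$$
Fix $R>0$ and $\mu<1$. A run is *admissible* if $\|\theta_0\|\le R$ and, for all $t$,
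$$|k_t|,|v_t|\le1,\qquad \eta_t\in[0,\eta],\qquad \alpha_t\in[\alpha,1],\qquad \mu_t\in[0,\mu].$$
It is *plain* if also $\eta_t=\eta$, $\alpha_t=\alpha$ and $\mu_t=0$. We put $\beta=1-\alpha$.

**Criticality.** Let $H_t$ be the top eigenvalue of the NTK $(\partial_\theta f)(\partial_\theta f)^T$ at $(\theta_t,k_t)$. To first order, a gradient step multiplies the error along the top eigenvector by $1-\eta H_t$. The write is super-critical if $\eta H_t>2$.

### 3.2 Summary of Results

Table 1 defines the exponent $q$. Throughout, $p=1+1/q$.

| Activation | Depth | $q$ | Critical forgetting rate |
|---|---|---|---|
| Homogeneous | $2$ | $1$ | $\eta^2$ |
| Homogeneous | $L$ | $L-1$ | $\eta^{L/(L-1)}$ |
| GELU, SiLU | $2$ | $3/2$ | $\eta^{5/3}$ |
| GELU, SiLU | $3$ | $15/4$ | $\eta^{19/15}$ |
| GELU, SiLU | $L$ | $2(3/2)^L-3$ | $\eta^{1+1/q}$ |

*Table 1. The forgetting rate that is necessary and sufficient, up to constants, as $\eta\to0$.*

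**Result 1 (sufficiency).** *Fix the architecture, $R$ and $\mu$. There is $c>0$ such that the following hold for all small $\eta$, with $N=c\eta^{-p}$.*

*(a) Every admissible run has $\eta H_t\le1$ for $t\le N$, even if $\alpha=0$.*

*(b) If $\alpha\ge1/N$, then $\eta H_t\le1$ for all $t$, the weights are bounded uniformly over times and runs, and*
$$\sum_{s<t}\eta_s|r_s|^2\le4R^2+\frac{8\eta t}{1-\mu}.$$

**Result 2 (necessity).** *Fix an architecture with key dimension at least $3$ and hidden widths at least $2$, and let $R$ be large enough. There is an initial state with the following property. For every $K$ there is $c>0$ such that, for all small $\eta$ and all $0\le\alpha\le c\eta^p$:*

*(a) Some plain run with unit keys has $\eta H_t\ge K$ at a time $t\le\eta^{-p}/c$.*

*(b) Unless $\sigma$ is ReLU and $L\ge3$, some plain run with unit keys sends $\|\theta_t\|$ and $|r_t|$ to infinity doubly exponentially fast.*

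**Result 3 (two homogeneous layers).** *Let $L=2$, let $\sigma$ be homogeneous, and consider plain runs at any width.*

*(a) If $(1-\alpha)^2+\eta^2\le1$, no stream leaves the ball $\eta\|\theta\|^2\le2(1-\alpha)$.*

*(b) If $\eta\le1$ and $\alpha\le\eta^2/9$, some stream diverges from a state with $\|\theta_0\|^2=2$.*

*(c) Let $\sigma$ be ReLU. Let $\theta_0$ be any state in which some neuron has nonzero incoming and outgoing weights. If $\eta$ is small and $\alpha\le c(\theta_0)\eta^2$, some stream diverges from $\theta_0$.*

We add three comments.

- Without forgetting, no small learning rate is safe forever. The longest context that is guaranteed to stay sub-critical has length $\Theta(\eta^{-p})$.
- Bounding each write by its norm gives stability only for $\alpha\gtrsim\eta$, where decay outweighs every write. Since $p>1$, there is a stable window $\eta^p\ll\alpha\ll\eta$. For smooth activations $p-1$ shrinks exponentially with depth. For homogeneous ones it is $1/(L-1)$.
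- For two homogeneous layers the divergence threshold lies between $\eta^2/9$ and $(\frac12+o(1))\eta^2$, independently of width.

### 3.3 Sketch of a Proof

Result 3(a) has a short complete proof, which shows the mechanism. As in [6], homogeneity gives $\langle\theta,g\rangle=2\langle r,f\rangle$ and $H\le\|\theta\|^2$. Hence
$$\|\theta^+\|^2\le\beta^2\|\theta\|^2-4\beta\eta\langle r,f\rangle+\eta^2\|\theta\|^2|r|^2 .$$
If $\eta\|\theta\|^2\le2\beta$, the last two terms sum to at most
$$2\beta\eta\big(|r|^2-2\langle r,f\rangle\big)=2\beta\eta\big(|v|^2-|f|^2\big)\le2\beta\eta .$$
Therefore $\eta\|\theta^+\|^2\le2\beta(\beta^2+\eta^2)\le2\beta$, as claimed.

In general, put $\rho=\eta/\alpha$. A sub-critical write adds $O(\eta)$ to $\|W_L\|^2$, so $\|W_L\|^2\lesssim\rho$. For homogeneous activations the same holds in every layer.

For smooth activations, Euler's identity in layer $l$ has an error proportional to the backpropagated signal. This gives
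$$\|W_l\|^2\lesssim\rho\,\|W_{l+1}\|\cdots\|W_L\| ,$$
so the exponent is multiplied by $3/2$ with each layer. In both cases $H\lesssim\rho^q$, and the induction closes when $\eta\rho^q$ is small. Appendix A gives the details.

For the converse we build streams that saturate all of these bounds at once. Appendix B does this for homogeneous memories. Appendix C treats smooth memories, using keys on which two large contributions to the output cancel while their Euler errors do not.

## 4 Conclusions

We have found the order of the forgetting rate that keeps a deep test-time memory sub-critical. Except for plain ReLU at depth three or more, the same rate separates boundedness from divergence. The weight-norm argument gives the exact exponent at every depth, and it shows that GELU and SiLU need polynomially more forgetting than ReLU.

These results concern the worst case and are asymptotic in $\eta$. We ran no experiments, and typical streams may tolerate much less forgetting. We have not treated biases or normalization layers. Two questions remain open: the exact constant in Result 3, and whether a deep ReLU memory can be driven to infinity, given that a large write may switch its neurons off.

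## A Stability for Arbitrary Streams

This appendix proves Result 1. Constants may depend on the architecture, $R$ and $\mu$.

### A.1 Euler's Identity, Layer by Layer

Let $D(z)=z\sigma'(z)-\sigma(z)$. It vanishes for homogeneous activations. For smooth ones it equals $z^2\Phi'(z)$, which is bounded.

Let $\Delta_l$ be the gradient of the loss with respect to $z_l$. Then $\Delta_L=r$ and $\Delta_l=\sigma'(z_l)\circ W_{l+1}^T\Delta_{l+1}$. The gradient in layer $l$ is $g_l=\Delta_lh_{l-1}^T$, so for $l<L$
$$\langle W_l,g_l\rangle=\langle\Delta_l,z_l\rangle=\langle\Delta_{l+1},z_{l+1}\rangle+\langle W_{l+1}^T\Delta_{l+1},D(z_l)\rangle .$$
Also $2\langle r,f\rangle=|r|^2+|f|^2-|v|^2\ge|r|^2-1$. Iterating over the layers gives
$$-2\langle W_l,g_l\rangle\le1-|r|^2+C\|D\|_\infty|r|\sum_{j=l}^{L-1}\prod_{i>j}\|W_i\| . \tag{2}$$
The sum is empty for $l=L$. Since $\sigma$ is Lipschitz and $\sigma(0)=0$, we also have
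$$\|g_l\|^2\le H|r|^2,\qquad |h_{L-1}|^2\le H\le C\sum_l\prod_{i\ne l}\|W_i\|^2 . \tag{3}$$

### A.2 Weight Norm with Momentum

Fix a run and a layer, and drop the layer index. Put
$$\tau=\frac1{1-\mu},\qquad \beta_t=1-\alpha_t,\qquad m_t=\sum_{j\ge0}\mu_t\cdots\mu_{t+j}\le\tau-1,\qquad Y_t=W_t+m_tM_t .$$
Because $m_t=\mu_t(1+m_{t+1})$, the update (1) gives
$$Y_{t+1}=\beta_tW_t+m_tM_t-\bar\eta_tg_t,\qquad \bar\eta_t=(1+m_{t+1})\eta_t\in[\eta_t,\tau\eta_t].$$
The first two terms equal $\beta_tY_t+\alpha_tm_tM_t$. Convexity and Young's inequality give
$$\|Y_{t+1}\|^2\le\beta_t\|Y_t\|^2+2\tau^2\|M_t\|^2-2\beta_t\bar\eta_t\langle W_t,g_t\rangle+2\tau^2\eta_t^2\|g_t\|^2,$$
$$\|M_{t+1}\|^2\le\mu\|M_t\|^2+\tau\eta_t^2\|g_t\|^2 .$$
Define $V_t=\|Y_t\|^2+4\tau^3\|M_t\|^2$. Then $\|W_t\|^2\le2V_t$, and
$$V_{t+1}\le\Big(1-\min\big\{\alpha_t,\tfrac1{2\tau}\big\}\Big)V_t-2\beta_t\bar\eta_t\langle W_t,g_t\rangle+6\tau^4\eta_t^2\|g_t\|^2 . \tag{4}$$

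### A.3 Closing the Induction

Let $\rho=\eta N$ and $\epsilon=1/(24\tau^4)$. Set $\alpha'=0$ in case (a) and $\alpha'=1/N$ in case (b). For small $\eta$ we have $\rho\ge1$ and $\alpha'\le1/(4\tau)$. In both cases the weights $\omega_s=(1-\alpha')^{t-1-s}$ satisfy $\sum_{s<t}\omega_s\le N$.

Assume $\eta H_s\le\epsilon$ for all $s<t$. We will show that $\eta H_t\le\epsilon$.

**Last layer.** By (2)–(4), for $s<t$,
$$V_{L,s+1}\le\Big(1-\min\big\{\alpha_s,\tfrac1{2\tau}\big\}\Big)V_{L,s}+\tau\eta-\big(\beta_s-\tfrac14\big)\eta_s|r_s|^2 .$$
We claim that
$$V_{L,s+1}+\tfrac14\eta_s|r_s|^2\le(1-\alpha')V_{L,s}+2\tau\eta . \tag{5}$$
This is immediate if $\alpha_s\le\frac12$. Otherwise the contraction factor is $1-\frac1{2\tau}$, and (3) gives $\eta_s|r_s|^2\le2\eta+4\epsilon V_{L,s}$. Then (5) follows from $2\epsilon\le\frac1{4\tau}$.

Unrolling (5), and then applying Cauchy–Schwarz, we obtain
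$$V_{L,t}\le C\rho,\qquad\sum_{s<t}\omega_s\eta_s|r_s|^2\le C\rho,\qquad\sum_{s<t}\omega_s\eta_s|r_s|\le C\rho . \tag{6}$$
The same bounds hold at earlier times.

**Hidden layers.** Put $X_L^2=\rho$. For $l<L$ put $X_l^2=\rho$ in the homogeneous case, and $X_l^2=\rho X_{l+1}\cdots X_L$ in the smooth case. The latter recursion gives $X_l^2=\rho^{(3/2)^{L-l}}$.

Suppose $\|W_i\|\le CX_i$ up to time $t$ for all $i>l$. Then (2)–(4) give
$$V_{l,s+1}\le(1-\alpha')V_{l,s}+\tau\eta+\tfrac14\eta_s|r_s|^2+C\|D\|_\infty\eta_s|r_s|\,X_{l+1}\cdots X_L .$$
Unrolling and using (6) shows that $\|W_l\|\le CX_l$ up to time $t$. By downward induction this holds for every layer.

The smallest scale is $X_L$, so (3) yields
$$\eta H_t\le C\eta\,X_1^2\cdots X_{L-1}^2=C\eta\rho^q=Cc^q .$$
Here $C$ does not depend on the constant $c$ in $N=c\eta^{-p}$. Choosing $c$ small closes the induction. Summing (5) without discounting gives the error bound in Result 1(b). ∎

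## B Derivations for Homogeneous Memories

All runs from now on are plain. They are deterministic, so a stream that we describe in terms of the current state can be computed in advance.

### B.1 Two Reductions

These reductions hold for both classes of activations.

First, a narrow network embeds in a wider one. A neuron with zero incoming and outgoing weights receives no gradient. Unused key and value coordinates, and the weights attached to them, can be set to zero.

Second, **a run with $W_1\in\mathbb R^{n\times n}$ and keys $|k|\le1$ can be reproduced with unit keys in dimension $n+1$.** Start from $\tilde W_1=(W_1,0)$, with the other layers unchanged. We maintain $\tilde G\succeq G$, where $G=W_1W_1^T$ and $\tilde G=\tilde W_1\tilde W_1^T$.

The vector $z_1=W_1k$ satisfies $z_1z_1^T\preceq G\preceq\tilde G$. The least-norm solution of $\tilde W_1\tilde k=z_1$ therefore has norm at most one. Adding a vector from the kernel of $\tilde W_1$ makes it a unit key.

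With this key, all activations, errors and later layers agree in the two runs. Moreover
$$G^+=\beta^2G-\beta\eta(\Delta_1z_1^T+z_1\Delta_1^T)+\eta^2|k|^2\Delta_1\Delta_1^T ,$$
and $\tilde G$ obeys the same formula with $|k|=1$. The ordering persists, and neither $\|\theta\|$ nor $H$ is smaller in the new run.

### B.2 A Single Chain

Here we prove Result 2 for homogeneous activations, and Result 3(b). Take all dimensions equal to one and all initial weights equal to $1$.

**Growth.** When the weights have a common value $w\ge1$, write the token $(1/(2w^L),1)$. The output is $\frac12$, so every weight becomes $w^+=\beta w+\eta/(4w)$. Thus
$$(w^+)^2\ge\beta^2w^2+\beta\eta/2 . \tag{7}$$
Let $\rho=(K/\eta)^{1/(L-1)}$ and suppose $\alpha\le\eta/(10\rho)$. For small $\eta$, (7) increases $w^2$ by at least $\eta/4$ per token until $w^2\ge\rho$. This takes $O(\eta^{-p})$ tokens. The key $1$ then has $\eta H=\eta Lw^{2L-2}\ge K$, which proves Result 2(a).

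**Divergence.** From now on write $(\operatorname{sign}w_1,0)$, where $w_1,\dots,w_L$ are the current weights. With the convention $0^0=1$,
$$|f|\ge a^{L-2}\prod_l|w_l|,\qquad w_l^+=w_l\big(\beta-\eta f^2/w_l^2\big).$$
Put $y=\eta a^{2L-4}\min_l|w_l|^{2L-2}$. If $y>2$, then $y^+\ge y(y-1)^2$, so $y$ diverges doubly exponentially. When $a>0$ or $L=2$, a large $K$ ensures $y>2$. This proves Result 2(b).

For Result 3(b), note that $\beta\ge8/9$. If $\alpha>0$, iterating (7) gives
$$\liminf\eta w^2\ge\frac{\beta\eta^2}{2\alpha(1+\beta)}\ge\frac{9\beta}{2(1+\beta)}>2 ,$$
and if $\alpha=0$ then $w\to\infty$. In either case $y>2$ is reached. ∎

### B.3 ReLU Net from an Arbitrary State

Here we prove Result 3(c). Let neuron $1$ have nonzero incoming and outgoing weights, with unit directions $\hat k$ and $o$. Put $u=W_1\hat k$, $b=W_2^To$ and $P=u_1b_1>0$. Let $\varsigma=P_0/\|\theta_0\|^2$.

**Growth.** Write the key $\kappa\hat k$, where $\kappa=\min\{1,\|\theta\|^{-2}\}$, with value $f+o/2$. This is admissible because $|f|\le\frac12$. With $s=\eta\kappa/2$, a neuron with $u_i>0$ moves to
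$$(u_i^+,b_i^+)=(\beta u_i+sb_i,\ \beta b_i+su_i).$$
Hence $P^+\ge(\beta+s)^2P$, while $\|\theta^+\|\le(\beta+s)\|\theta\|$. It follows that $P\ge\varsigma\|\theta\|^2$ throughout.

No neuron enters the region $u_i>0>b_i$, and $|u_ib_i|$ does not increase within it. Therefore
$$\langle o,f(\hat k)\rangle\ge\varsigma\|\theta\|^2-\tfrac12\|\theta_0\|^2 .$$

Let $\Lambda=16/\varsigma^2$ and $\alpha\le\eta^2/(4\Lambda)$. While $\eta\|\theta\|^2\le\Lambda$ we have $s\ge2\alpha$, so
$$P^+-P\ge sP\ge\tfrac\eta2\min\{P_0,\varsigma\}.$$
Eventually $n:=\eta\|\theta\|^2$ exceeds $\Lambda$. For small $\eta$, the quantity $y:=\eta|f(\hat k)|$ then satisfies $y\ge\varsigma n/2$, and so $y^2\ge4n$.

**Divergence.** Suppose $y^2\ge4n$ at a unit key $k$. Since $y\le n/2$, we have $y\ge8$. Write $(k,0)$. Then $\|\eta g\|\le y\|\theta\|$, so $n^+\le(1+y)^2n$.

On the key $-k$, the network with weights $-\eta g$ outputs
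$$-\eta^2r\sum_ih_{1,i}\max\{(W_2^Tr)_i,0\},$$
which has norm at least $\eta^2|r|^3$. Adding $\beta\theta$ to the weights changes this output by at most $(y+\frac12)\|\theta\|^2$. At the key $-k$ we therefore have
$$y^+\ge y^3-n(y+\tfrac12)\ge y^3/2,\qquad (y^+)^2\ge4n^+ .$$
The step can be repeated forever. ∎

## C Derivations for GELU and SiLU

This appendix proves Result 2 for smooth activations. By B.1 we may take $2\times2$ hidden layers, a scalar output with $W_L=b^T$, and keys in the unit disc. We write $\nabla_lf$ for the gradient of $f$ with respect to $W_l$.

### C.1 Scales

For $\rho\ge1$ and $\sqrt\rho\le x\le\rho$, define
$$X_L=x,\qquad\Pi_l=X_{l+1}\cdots X_L,\qquad X_l^2=\rho\,\Pi_l\ \ (l<L),\qquad Z=X_1\cdots X_{L-1},$$
with $\Pi_L=1$. Then $X_1\ge\dots\ge X_L\ge\sqrt\rho$. Put $\nu=(3/2)^{L-2}$, so that $q=\frac92\nu-3$. At $x=\sqrt\rho$ we have $Z^2=\rho^q$. At $x=\rho$ we have
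$$X_{L-1}=\rho,\qquad X_1=\rho^\nu,\qquad\Pi_1=\rho^{2\nu-1},\qquad Z=\rho^{3\nu-2}. \tag{8}$$

The *target state* $\theta^*(\rho,x)$ has $W_l=X_lI$ for $l<L$ and $b=x(1,-3)$. We measure increments $U=(U_1,\dots,U_L)$ in two norms:
$$\|U\|_{\rm rel}=\max_l\frac{\|U_l\|}{X_l},\qquad\|U\|_{\rm cost}=\max_l\frac{X_l\|U_l\|}{\Pi_l}.$$
On a hidden layer the second norm is $\rho$ times the first. On the last layer it is $x^2$ times the first.

Fix a large $K$ and put $\rho_*=(K/\eta)^{1/q}$. We assume
$$\alpha\le c_1\eta/\rho_*=c_1K^{-1/q}\eta^p,$$
where $c_1\le1$ is a small constant chosen below. We use only $\rho\le\rho_*$, and $o(1)$ refers to $\eta\to0$ at fixed $K$. Both $\Pi_1$ and $\Pi_1/x$ are nondecreasing in $\rho$ and $x$. By (8), uniformly in $\rho$ and $x$,
$$\xi:=\eta\Pi_1^2/x^2+\alpha\Pi_1\le K\rho_*^{-1-\nu/2}+K\rho_*^{1-5\nu/2}=o(1). \tag{9}$$

### C.2 Five Independent Functions

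The activation maps $(0,\infty)$ increasingly onto itself. For $t>0$ let $z(t)=(\sigma^{-1}(\lambda t),\sigma^{-1}(t))$.

**Claim.** *For $\lambda=3$, the function $t$ and the four entries of the matrix $\sigma'(z(t))z(t)^T$ are linearly independent.*

Write $z(t)=(u,y)$ and $\sigma(y)=y-\psi(y)$. Suppose that
$$\sigma'(u)(a_1u+a_2y)+\sigma'(y)(a_3u+a_4y)=a_0t .$$
We have $u=3t+\psi(u)$ and $y=t+\psi(y)$. Letting $t\to\infty$ gives $a_0=3(a_1+a_3)+a_2+a_4$. Cancel these linear terms and substitute $u=3y-3\psi(y)+\psi(u)$. This leaves
$$-(3a_3+a_4)\,y\psi'(y)+(a_2+a_4)\,\psi(y)+3a_3\,\psi(y)\psi'(y)=O(|u\psi'(u)|).$$

For SiLU, $\psi(y)\sim ye^{-y}$ and $\psi'(y)\sim-\psi(y)$. For GELU, $\psi(y)\sim\Phi'(y)$ and $\psi'(y)\sim-y\psi(y)$. Since $u=3y+o(1)$ as $t\to\infty$, in both cases
$$|y\psi'(y)|\gg\psi(y)\gg|\psi(y)\psi'(y)|\gg|u\psi'(u)| .$$
The three coefficients must vanish, so $a_2=a_3=a_4=0$. The relation becomes $a_1D(u)=0$, which gives $a_1=a_0=0$. This proves the claim.

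We may therefore fix $t_1,\dots,t_5>0$ at which the $5\times5$ matrix of values is invertible. Its inverse stays bounded for $\lambda$ near $3$.

### C.3 Steering the Memory

Let $J=5L-3$.

**Claim.** *There are constants $\epsilon,c_0,\rho_0>0$ with the following property for small $\eta$. Let $\rho_0\le\rho\le\rho_*$, $\|\theta-\theta^*\|_{\rm rel}\le\epsilon$ and $\|U\|_{\rm cost}\le c_0$. Then $J$ admissible tokens take $\theta$ to*
$$\beta^J\theta+\eta U+E,\qquad\|E\|_{\rm cost}\le C\eta\xi . \tag{10}$$

We call a quantity *negligible* if it is $O(\rho^{-n})$ for every $n$.

**Keys for a hidden layer $l$.** The row vector $B=W_L\cdots W_{l+1}$ equals $\Pi_l\big((1,-3)+O(\epsilon)\big)$. Set $\lambda=-B_2/B_1$. For $j=1,\dots,5$, choose a key for which $z_l=z(t_j)$, so that $h_l=t_j(\lambda,1)$.

To find this key, solve backwards, using $h_{i-1}=W_i^{-1}z_i$ and the inverse of $\sigma$ near $0$, where $\sigma'(0)=\frac12$. For large $\rho_0$ this gives $|k|\le C/(X_1\cdots X_l)\le1$.

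In the hidden layers after $l$, all pre-activations exceed $c\sqrt\rho$. There $\sigma$ and its first two derivatives agree with those of the identity, up to negligible errors. Up to such errors, $f=Bh_l=0$ and
$$\nabla_if=t_jA_i\quad(i>l),\qquad\nabla_lf=\operatorname{diag}(B)\,\sigma'(z_l)z_l^T\,W_l^{-T},$$
where $A_i$ does not depend on $j$. In the earlier layers, $\|\nabla_if\|\le C\Pi_l/X_i$.

By C.2 we can choose coefficients $w_j$, linear in $U_l$, such that
$$\sum_jw_jt_j=0,\qquad\sum_jw_j\,\sigma'(z(t_j))z(t_j)^T=\operatorname{diag}(B)^{-1}U_lW_l^T .$$
They satisfy $|w_j|\le C\|U\|_{\rm cost}$. Up to negligible multiples of $\|U\|_{\rm cost}$, the combination $\sum_jw_j\nabla f(k_j)$ equals $U_l$ in layer $l$ and vanishes in later layers. In a layer $i<l$ its cost is at most
$$C\|U\|_{\rm cost}\,\Pi_l/\Pi_i\le C\rho^{-1/2}\|U\|_{\rm cost}.$$

**Keys for the last layer.** Choose two keys with $h_{L-1}=e_j/(16x)$, where $e_1,e_2$ are the coordinate vectors. They have $|f|\le\frac14$ and $|k|\le C/(X_1\cdots X_L)$. A combination of their gradients with coefficients at most $16\|U\|_{\rm cost}$ equals $U_L$ in the last layer. Its cost in earlier layers obeys the same bound as above.

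Together these $J$ keys reproduce $U$ up to a linear error of operator norm $O(\rho^{-1/2})$. For large $\rho_0$, a Neumann series removes this error. Thus, for small $c_0$,
$$U=\sum_{j=1}^Jw_j\nabla f_\theta(k_j),\qquad|w_j|\le Cc_0\le\tfrac12,\qquad|f_\theta(k_j)|\le\tfrac14 .$$

**Derivative bounds.** Use the coordinates $W_i/X_i$ on the ball of relative radius $\epsilon$ about $\theta$. We check that the first and second derivatives of each $f(k_j)$ are $O(\Pi_1)$ there.

For a key belonging to layer $l\le L$, put $n_i=|k|X_1\cdots X_i$. By induction on $i$, the vector $z_i$ and its first derivatives are $O(n_i)$. Second derivatives also contain terms of size $|\sigma''(z_i)|n_i^2$. For $i\le l$ these are $O(n_i)$, since $n_i=O(1)$. For $i>l$ they are negligible, since for small $\epsilon$ those pre-activations stay above $c\sqrt\rho$. Finally, $n_L\le C\Pi_l\le C\Pi_1$.

**The tokens.** Write $k_1,\dots,k_J$ in order, each with value equal to its current output plus $w_j$. Write $j$ multiplies the state by $\beta$ and adds $\eta w_j\nabla f(k_j)$.

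During these writes the state moves by at most $d=C(\eta\Pi_1/x^2+\alpha)=o(1)$ in relative norm. The outputs therefore change by $O(\Pi_1d)=O(\xi)$, so the values are admissible. The gradients change by $O(\xi)$ in cost norm. Decay of the earlier increments contributes a cost of $O(\eta\alpha\Pi_1)$. This proves (10).

### C.4 Reaching the Catapult

Start at $\theta^*(\rho_0,\sqrt{\rho_0})$, which does not depend on $\eta$ or $K$. Keep $x=\sqrt\rho$, and raise $\rho$ by $c_1\eta$ in each cycle of $J$ tokens, stopping at $\rho_*$. We maintain the tracking bound
$$\|\theta-\theta^*\|_{\rm cost}\le c_1\eta . \tag{11}$$

In one cycle, both the motion of the target and the decay have relative size $O(c_1\eta/\rho)$. Since $x^2=\rho$, the increment
$$U=(\theta^*_{\rm next}-\beta^J\theta)/\eta$$
has cost $O(c_1)$. This is at most $c_0$ when $c_1$ is small. By (9) and (10), the cycle ends within cost $o(\eta)$ of the next target, which restores (11).

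After $O(\rho_*/\eta)=O(\eta^{-p})$ tokens we have $\eta Z^2=K$. The key $\hat k=(1,1)/\sqrt2$ then gives
$$\eta H\ge\eta|h_{L-1}|^2=(1+o(1))K .$$
Since $K$ can be arbitrarily large, Result 2(a) follows.

### C.5 Growth from Super-Critical Writes

Super-critical writes can enlarge the last layer beyond $\sqrt\rho$. We now fix $\rho=\rho_*$ and raise $x$ to $\rho/\log\rho$.

**Prescribing the last feature.** Suppose the hidden layers are within relative distance $o(1)$ of the target. Let $h$ have positive entries within a factor $4$ of each other, with $\eta|h|^2\le8$.

On $(0,\infty)$, both $\sigma(z)/z$ and $\sigma'(z)$ lie in $[\frac12,2]$, and $z\sigma''(z)$ is bounded. Solving backwards therefore keeps all entries positive and comparable. It produces a key with
$$h_{L-1}=h,\qquad |k|\le C|h|/Z\le1,\qquad\|\nabla_if\|\le C|b||h|/X_i\quad(i<L). \tag{12}$$
Here we used $\eta Z^2\ge K$ with $K$ large. By the same bounds on $\sigma$, relative changes $O(\varepsilon)$ in $h$ and in the layers change $\nabla_if$ by $O(\varepsilon|b||h|/X_i)$.

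Writing this key with value $0$ gives
$$b^+=\beta b-\eta(h\cdot b)h . \tag{13}$$

**A pair of writes that rescales $b$.** Identify $\mathbb R^2$ with $\mathbb C$. For small $\varepsilon>0$ let
$$\zeta=1-\varepsilon^2/4+i\varepsilon,\qquad n=(1-\zeta)b,\qquad h=\pm\sqrt{\frac{\beta}{\eta\,(n\cdot b)}}\;n .$$
Since $n$ is almost orthogonal to $b$, one choice of sign makes $h$ point almost along $(3,1)$. We have
$$\eta|h|^2=\beta(4+\varepsilon^2/4),\qquad|f|=\tfrac\varepsilon2|b|\sqrt{\beta/\eta},\qquad b^+=\beta\zeta b .$$
Repeat the construction with $\bar\zeta$. The pair multiplies $b$ by exactly $\beta^2|\zeta|^2$, where $|\zeta|^2=1+\varepsilon^2/2+\varepsilon^4/16$.

Choose $\varepsilon$ so that $\beta^{J+2}|\zeta|^2=1+c_1\eta/\rho$. Then $\varepsilon^2\asymp c_1\eta/\rho$ and $\alpha=O(\varepsilon^2)$.

By (12), each of the two writes adds $O(\varepsilon x^2/X_i)$ to hidden layer $i$. Their features agree, and their outputs are opposite, up to relative error $O(\varepsilon)$. The two increments therefore cancel up to $O(\varepsilon^2x^2/X_i)$. This remainder has cost $O(\varepsilon^2x)=O(\eta/\log\rho)=o(\eta)$.

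**Tracking.** In each cycle multiply $x$ by $1+c_1\eta/\rho$. Apply the pair, and then steer as in C.4.

In the hidden layers, the required increment $U$ again has cost $O(c_1)$. In the last layer, the pair exactly supplies both the growth and the compensation for decay. Only the previous tracking error remains there, and it also contributes $O(c_1)$. So (11) persists until $x\asymp\rho/\log\rho$.

### C.6 Divergence

We write $\approx$ for equality up to constants and powers of $\log\rho$. Put $Q=\eta Z^2$. By (8), $Q\approx\rho^{q/3}$. Note also that $x^2/X_i^2\le x/\rho=o(1)$ for $i<L$.

**Four writes.** Each of the following has value $0$.

1. Prescribe $h$ parallel to $(1,1)$ with $\eta|h|^2=7$. By (13), $b$ becomes $x\big((8,4)+o(1)\big)$.
2. Prescribe $h$ parallel to $b$, with $\eta|h|^2<\beta$ chosen so that $b$ keeps its direction and has norm $x/\sqrt Q$.
3. Write the key $\hat k$. Here $\eta f^2\asymp x^2$, and both entries of $b$ become negative with size $\asymp x\sqrt Q$.
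4. Write $\hat k$ again. Now $\eta f^2\asymp x^2Q^2\approx\rho^{3\nu}$.

Apart from decay, each of the first three writes changes hidden layer $i$ by a relative amount $O(x^2/X_i^2)=o(1)$.

The fourth subtracts an amount $\asymp\eta f^2/X_i$ from every entry of hidden layer $i$. This overwhelms the old entries, because $X_i^2\le\rho^{2\nu}$. It also makes both entries of $b$ positive, with size $\asymp xQ^{3/2}$.

In each layer the entries now share one sign and have comparable sizes. Let $S_l$ be the smallest absolute entry of layer $l$, and let $\Lambda$ be the largest ratio of two entries within a layer. Put $s_l=\sqrt\eta S_l$ and $F=s_Ls_{L-1}$. The estimates above give
$$\Lambda=O(1),\qquad s_L\approx\rho,\qquad F\approx\rho^{3\nu/4+3/2},\qquad s_l\approx F/X_l\quad(l<L).$$
Fix a small $\gamma\in(0,\frac1{10})$ depending on $L$, and then a much smaller $\gamma'>0$. For small $\eta$, the number $F$ is as large as we wish, and
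$$S_l\ge4,\qquad\Lambda\le F^{\gamma'},\qquad F^{-1/2}\le s_l\le F^{1-\gamma}\quad\text{for all }l . \tag{14}$$

**An invariant divergent region.** We show that one more write preserves (14) and keeps the entries of each layer of one sign.

Use the key $\kappa(1,1)$ with value $0$. If $L=2$, take $|\kappa|=\frac12$. Otherwise increase $|\kappa|$ from zero until the largest absolute entry of $z_{L-2}$ is $\frac14$. On $[-\frac14,\frac14]$, both $\sigma(z)/z$ and $\sigma'(z)$ lie in $[\frac14,1]$. Since $S_l\ge4$ and there is no cancellation, the earlier pre-activations stay in this interval and $|\kappa|\le\frac14$. Choose the sign of $\kappa$ so that $z_{L-1}$ is positive.

Write $A\simeq B$ when $A/B$ lies between $(2\Lambda)^{-C}$ and $(2\Lambda)^C$. All paths through the network contribute with the same sign, so $|f|\simeq S_LS_{L-1}$. For every weight $w$ in layer $l$, the quantity $\eta f\,\partial f/\partial w$ has the sign of $w$, and its size is
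$$\simeq\eta f^2/S_l\simeq S_lF^2/s_l^2\ge S_lF^{2\gamma}.$$
Since $\gamma'\ll\gamma$, this exceeds $3|w|$. Every weight therefore changes sign and grows.

Each layer's gradient is an outer product of two vectors whose entries have ratio at most $C\Lambda$. Hence
$$\Lambda^+\le C\Lambda^2,\qquad s_l^+\simeq F^2/s_l,\qquad F^+\simeq F^3 .$$
It follows that $\Lambda^+\le(F^+)^{\gamma'}$. If $s_l=F^u$, then
$$s_l^+=(F^+)^{(2-u)/3+O(\gamma')}.$$
For $u\in[-\frac12,1-\gamma]$, the number $(2-u)/3$ lies in $[\frac13,\frac56]$. So (14) is preserved.

We can repeat this write forever, with $F^+\ge F^2$ each time. The weights and the errors diverge doubly exponentially, which proves Result 2(b). ∎
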